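# A Short Proof of the Polynomial Bound for Scaled Out-of-Kilter Approximation of Convex Cost Flows

Claude

*Autonomous unpublished manuscript*

Higashikubo, Fukushima and Ibaraki showed that the out-of-kilter method, combined with scaling, finds an ϵ-optimal solution of a feasible separable convex cost flow problem in $O\left(mn^2\log_2\frac{mKU}{\epsilon}\right)$ time. Here the network has $n$ nodes and $m$ arcs, none parallel, the capacities are integers of absolute value at most $U$, and the derivatives of the costs are $K$-Lipschitz and can be evaluated in unit time. We give a short, complete proof for their algorithm, with the out-of-kilter steps carried out by shortest paths. It rests on one invariant, and the only result it quotes is Dijkstra's algorithm. The bound is obtained in the above form for $\epsilon\le mK$. For larger ϵ it becomes $O(mn^2\log_2 2U)$, and an example shows that such a proviso is necessary. The proof also shows that the error is quadratic in the final mesh size.

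## 1 INTRODUCTION

Consider a directed graph $G=(N,A)$ with $n$ nodes, $m$ arcs, no parallel arcs, and incidence matrix $E$. Every arc $a$ has integer bounds $l_a\le u_a$ and a differentiable convex cost $c_a:R\to R$ with derivative $g_a$. A vector $x$ with $Ex=0$ is called a *circulation*. We study the problem

$$\begin{aligned} \text{P}:\quad \text{minimize}\quad & c(x)=\sum_{a\in A}c_a(x_a)\\ \text{subject to}\quad & Ex=0,\qquad l_a\le x_a\le u_a\quad (a\in A).\end{aligned}$$

We assume that P is feasible, that $U=\max_{a}\{|l_a|,|u_a|\}\ge1$, and that for some $K>0$

$$|g_a(s)-g_a(t)|\le K|s-t|\qquad (a\in A,\ \ s,t\in[l_a,u_a]). \tag{1.1}$$

A cost given only on $[l_a,u_a]$ may be continued linearly. An arithmetic operation, a comparison or an evaluation of $g_a$ counts as one step. A feasible $x$ is *ϵ-optimal* if $c(x)\le c(y)+\epsilon$ for every feasible $y$.

For linear costs, Edmonds and Karp [5] made Fulkerson's out-of-kilter method [6] polynomial by scaling the capacities. Minoux carried this over to quadratic costs [10] and to integer flows with convex costs [11]. Higashikubo, Fukushima and Ibaraki [7] obtained the bound $O\left(mn^2\log_2\frac{mKU}{\epsilon}\right)$ for problem P. They compare $c$ with a sequence of piecewise linear objectives, and refer to [10] for the central fact that each approximation is solved in $O(mn^2)$ time.

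Other polynomial methods for convex costs rest on proximity theorems [8], minimum mean cycles [9] or ϵ-relaxation [2]. Almost linear time is possible for costs with suitable barrier functions, by much heavier means [3]. The simplest earlier analysis we know is that of capacity scaling, as presented by Ahuja, Magnanti and Orlin [1, Section 14.5] and by Végh [13, Sections 2 and 3]. It works with flows that violate conservation, adds artificial arcs so that imbalances can be routed, and bounds the imbalance carried from phase to phase. A further approximation or proximity argument then relates the result to the continuous optimum.

In this paper we prove the theorem of [7], including the part left to [10], without any of these devices. The underlying ideas come from earlier work. That halving the mesh displaces each arc by at most one step is due to Edmonds and Karp and to Minoux, and our invariant is close to the $2\Delta$-feasibility of [13]. The shortest path lengths are those of the out-of-kilter method in [1, Section 9.9]. Bounding the error through node potentials is the usual weak duality argument [2, 12]. Our contribution is an arrangement in which almost nothing remains to be checked. The capacities are absorbed into one monotone slope function. An arc is moved into kilter *before* a return path is sought, so that the cases of the out-of-kilter method merge into one.

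Section 2 describes the algorithm and bounds the work in one iteration. Section 3 estimates the error and derives the theorem. Section 4 compares the proof with earlier ones.

## 2 SUCCESSIVE HALVING OF THE MESH

For an arc $a$ and real numbers $s<t$, define the slope

$$\sigma_a(s,t)=\begin{cases}-\infty & \text{if } t\le l_a,\\ +\infty & \text{if } s\ge u_a,\\ g_a(t) & \text{otherwise.}\end{cases} \tag{2.1}$$

Since $g_a$ is nondecreasing, $\sigma_a$ is nondecreasing in each argument.

Iteration $k$ uses the mesh $\Delta=2^{\lceil\log_2U\rceil-k+1}$. Given potentials $\pi\in R^n$, the tension of $a=(i,j)$ is $\theta_a=\pi_j-\pi_i$. The arc is *in kilter* if

$$\sigma_a(x_a-\Delta,\,x_a)\le\theta_a\le\sigma_a(x_a,\,x_a+\Delta). \tag{2.2}$$

When $x_a$ is a multiple of $\Delta$, this says that $x_a$ lies within the bounds rounded outward to multiples of $\Delta$, and that $g_a(x_a)\le\theta_a\le g_a(x_a+\Delta)$, where the left inequality is waived at the rounded lower bound and the right one at the rounded upper bound. Thus (2.2) is the kilter condition of the approximate problem $\mathrm P^{(k)}$ of [7].

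Each arc $a=(i,j)$ offers two *moves*. The forward move goes from $i$ to $j$ and adds $\Delta$ to $x_a$. The backward move goes from $j$ to $i$ and subtracts $\Delta$ from $x_a$. A move $e$ has a tension $\theta_e$, a price $w_e$, and a price $w'_e$ for making it a second time:

| move $e$ | $\theta_e$ | $w_e$ | $w'_e$ |
|---|---|---|---|
| forward | $\theta_a$ | $\sigma_a(x_a,\,x_a+\Delta)$ | $\sigma_a(x_a+\Delta,\,x_a+2\Delta)$ |
| backward | $-\theta_a$ | $-\sigma_a(x_a-\Delta,\,x_a)$ | $-\sigma_a(x_a-2\Delta,\,x_a-\Delta)$ |

These quantities always refer to the current $x$, $\pi$ and $\Delta$. By monotonicity, $w_e\le w'_e$. An arc is in kilter exactly when $\theta_e\le w_e$ for both of its moves. Our invariant is the weaker condition

$$\theta_e\le w'_e\quad\text{for every move } e. \tag{2.3}$$

Writing out (2.2) at $x_a\pm\Delta$ gives the following rule:

$$\text{if } w_e\le\theta_e\le w'_e,\text{ then making the move } e \text{ puts its arc in kilter.} \tag{2.4}$$

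The paper [7] does not spell out its out-of-kilter step. We use the following shortest path form, for a move $e$ from $i$ to $j$ with $\theta_e>w_e$.

**Procedure Repair($e$).**

(R1) Make the move $e$.

(R2) Give every move $f$ the length $\lambda_f=\max\{0,\,w_f-\theta_f\}\in[0,\infty]$. Find a simple shortest path $Q$ from $j$ to $i$. Add $d(v)=\min\{\mathrm{dist}(j,v),\,\mathrm{dist}(j,i)\}$ to $\pi_v$ for every node $v$.

(R3) Make the moves of $Q$.

The path $Q$ may consist of the reverse of $e$, in which case only the potentials change. Otherwise $\Delta$ units are sent around a cycle through $e$. These are the two usual outcomes of an out-of-kilter step, and we shall not need to distinguish them. The algorithm of [7] now takes this form.

**Algorithm 1.**

(a) Start from $x=0$, $\pi=0$ and $k=1$.

(b) Put $\Delta=2^{\lceil\log_2U\rceil-k+1}$ and examine each arc once. If it has a move $e$ with $\theta_e>w_e$, call Repair($e$).

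(c) Output $x$ if $k=k_{max}$. If not, increase $k$ by one and repeat (b).

**Lemma 1.** *Suppose that $x$ is a circulation, (2.3) holds, and $\theta_e>w_e$. Then Repair($e$) takes $O(n^2)$ time and ends with a circulation and potentials satisfying (2.3). At the end, the arc of $e$ is in kilter, and so is every arc that was in kilter before.*

**Proof.** By (2.4), step (R1) puts the arc of $e$ in kilter. No other arc changes, so (2.3) still holds.

We check that $\mathrm{dist}(j,i)$ is finite. Let $y$ be feasible for P, and let $S$ be the set of nodes at finite distance from $j$. Every move leaving $S$ has price $+\infty$. By (2.1), we have $x_a\ge u_a\ge y_a$ on the arcs leaving $S$, and $x_a\le l_a\le y_a$ on the arcs entering $S$. So the net outflow of $x$ from $S$ is at least that of $y$, which is $0$. If $i\notin S$, this net outflow would be $-\Delta$ after (R1). Hence $i\in S$.

For a move $f$ from $v$ to $v'$, the triangle inequality and $\lambda_f\ge0$ give $d(v')-d(v)\le\lambda_f$, with equality on $Q$. The tension $\hat\theta_f$ after (R2) therefore satisfies

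$$\hat\theta_f\le\theta_f+\lambda_f=\max\{\theta_f,w_f\}\le w'_f, \tag{2.5}$$

and the first inequality is an equality on $Q$. So (R2) preserves (2.3), as well as each inequality $\theta_f\le w_f$ that held before. On $Q$ we get $w_f\le\hat\theta_f\le w'_f$. The moves of $Q$ belong to distinct arcs, so by (2.4) step (R3) leaves all these arcs in kilter. It changes no other arc, and it restores $Ex=0$.

For nonnegative lengths, Dijkstra's algorithm [4] finds the distances and simple shortest paths from one node in $O(m+n^2)$ time. The remaining work is $O(m+n)$, and $m\le n^2$. $\square$

**Lemma 2.** *Every iteration of Algorithm 1 takes $O(mn^2)$ time. It ends with a circulation whose components are multiples of $\Delta$, and with all arcs in kilter.*

**Proof.** Flows change only by $\pm\Delta$, and each mesh divides the earlier ones. By Lemma 1 and induction, it is enough to verify (2.3) when an iteration begins.

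For $k=1$ we have $x=0$ and $\Delta\ge U$, so every $w'_e$ is $+\infty$. For $k>1$, every arc is in kilter for the mesh $2\Delta$, and the monotonicity of $\sigma_a$ gives

$$\sigma_a(x_a-2\Delta,\,x_a-\Delta)\le\sigma_a(x_a-2\Delta,\,x_a)\le\theta_a\le\sigma_a(x_a,\,x_a+2\Delta)\le\sigma_a(x_a+\Delta,\,x_a+2\Delta).$$

The outer bounds on $\theta_a$ are (2.3). $\square$

## 3 POLYNOMIALITY OF THE ALGORITHM

The potentials left by an iteration bound the error for the original costs directly.

**Lemma 3.** *If $\Delta\le1$, the flow $x$ at the end of the iteration is feasible for P, and $c(x)\le c(y)+mK\Delta^2$ for every feasible $y$.*

**Proof.** Since $\theta_a$ is finite, (2.1) and (2.2) give $l_a-\Delta<x_a<u_a+\Delta$. The numbers $l_a$, $x_a$ and $u_a$ are all multiples of $\Delta$, so $x$ is feasible.

Put $\varphi_a(t)=c_a(t)-\theta_at$. We claim that

$$\varphi_a(x_a)\le\varphi_a(y_a)+K\Delta^2. \tag{3.1}$$

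If $y_a<x_a$, then $x_a>l_a$, and (2.2) gives $g_a(x_a)\le\theta_a$. Thus $\varphi_a$ is nonincreasing to the left of $x_a$, and (3.1) follows.

If $y_a>x_a$, then $x_a+\Delta\le u_a$, and (2.2) gives $\varphi_a'(t)\ge g_a(t)-g_a(x_a+\Delta)$. This is at least $-K\Delta$ on $[x_a,x_a+\Delta]$ by (1.1), and it is nonnegative further to the right. Again (3.1) follows.

Now sum (3.1) over the arcs. The tension terms vanish, because $\sum_a\theta_az_a=0$ for every circulation $z$. $\square$

**Theorem 1.** *Under the assumptions of Section 1, for every $\epsilon>0$, Algorithm 1 outputs an ϵ-optimal solution of P when*

$$k_{max}=\max\left\{\lceil\log_2U\rceil+1,\ \left\lceil\log_2\frac{4mKU^2}{\epsilon}\right\rceil\right\}. \tag{3.2}$$

**Proof.** The first term ensures that the final mesh satisfies $\Delta\le1$. Also $\Delta\le4U2^{-k_{max}}$, so the second term ensures that $mK\Delta\le\epsilon$. By Lemma 3, the output is feasible and its error is at most $mK\Delta^2\le\epsilon$. $\square$

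**Theorem 2.** *Under the assumptions of Section 1, for every $\epsilon>0$, Algorithm 1 with (3.2) computes an ϵ-optimal solution of P in $O(mn^2L)$ time, where*

$$L=\log_2\left(2U\max\left\{1,\frac{mK}{\epsilon}\right\}\right).$$

*In particular, for $\epsilon\le mK$ the time is $O\left(mn^2\log_2\frac{mKU}{\epsilon}\right)$, where the logarithm is read as at least $1$.*

**Proof.** We have $k_{max}\le2L+1$. Apply Lemma 2 and Theorem 1. $\square$

The statements in [7] omit the first term of (3.2) and place no condition on ϵ. The proofs there use both $k_{max}\ge\lceil\log_2U\rceil+1$ and $\log_2U=O\left(\log_2\frac{mKU}{\epsilon}\right)$, and under these conditions Theorems 1 and 2 give exactly the bounds of [7].

Some condition is necessary. Take a cycle of two arcs with zero costs and $l_a=u_a=U$, where $U$ is odd. Every $K>0$ satisfies (1.1), so $mKU/\epsilon$ can be as small as we please. Yet no iterate is feasible before iteration $\lceil\log_2U\rceil+1$, since all earlier flows are even.

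## 4 CONCLUDING REMARKS

The proof comes down to the monotonicity of $\sigma_a$, the shortest path inequality (2.5), and the one-variable estimate (3.1). In comparison with [7], the piecewise linear objectives are never formed. We therefore need neither the integral estimates for them nor the theorem that a flow in kilter minimizes them. The general theory of the out-of-kilter method is replaced by Lemma 1.

In comparison with [1, 13], conservation is restored in every repair, so there are no imbalances to count or to remove at the end. The existence of a feasible flow takes the place of artificial arcs, although no such flow has to be supplied. The case analysis at a change of mesh becomes the chain of inequalities in Lemma 2, and no proximity result is used. Proximity does give something that neither [7] nor this paper provides, namely a bound on the distance to an optimal flow [8, 13].

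The estimate in Lemma 3 is also sharper than that of [7], which is of order $mKU\Delta$. It allows the algorithm to stop after

$$\lceil\log_2U\rceil+1+\max\left\{0,\left\lceil\tfrac12\log_2\frac{mK}{\epsilon}\right\rceil\right\}$$

iterations.

Finally, Lemmas 1 and 2 use nothing about the finite values of $\sigma_a$ except monotonicity. They remain true if $g_a(t)$ in (2.1) is replaced by the chord slope $(c_a(t)-c_a(s))/(t-s)$, provided that $c_a$ can be evaluated in one step. At $\Delta=1$, condition (2.2) then says that $x_a$ minimizes the convex function $\varphi_a$ over the integers in $[l_a,u_a]$. Summing over the arcs shows that $x$ is an optimal integer flow. This recovers Minoux's $O(mn^2\log_2 2U)$ bound for the integer problem [11].
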